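# Graph-based Nearest Neighbor Search in Hyperbolic Balls of Any Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based nearest neighbor search (NNS) works well on hyperbolic data, but the known guarantees for random datasets require the space to look Euclidean around each element. For $n$ uniform points in a $d$-dimensional ball of radius $R$, Prokhorenkova et al. (2022) assume $e^R\ll n^{1/(d-1)}d^{-1/2}$ and leave larger radii open. We remove this assumption. We define a graph in terms of radial ranks and angles on which, for every $R$ and every $d\ge2$, greedy search finds the exact nearest neighbor with high probability, from every starting element, in $O(1+\log n/d)$ steps. The query time is $M^d\,\mathrm{polylog}\,n$ for any $M>\sqrt2$. The result also covers non-uniform data, including the distributions behind hyperbolic random graphs. In the dense regime, we show that no graph with this guarantee improves the constant $\sqrt2$ or the order of the number of steps, and that for large $R$ the usual nearest neighbor graphs need degree $\sqrt n$.

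## 1 Introduction

In nearest neighbor search, a dataset $\mathcal D$ of $n$ elements is preprocessed so that the element closest to a query $\mathbf q$ can be found quickly. Graph-based methods store a graph on $\mathcal D$ and walk along its edges towards $\mathbf q$. Since they only compare distances, they apply directly to hyperbolic embeddings, a standard representation of hierarchical data.

Prokhorenkova et al. (2022) analyzed this approach for uniform data in a hyperbolic ball of radius $R$. Their main theorem assumes

$$\log\log n\ll d\ll\log n,\qquad e^R\ll n^{1/(d-1)}d^{-1/2}.$$

For any constant $M>\sqrt2$, it states that greedy search from a random element of a distance-threshold graph finds the nearest neighbor with probability $1-o(1)$ in time

$$O\big(M^d\cdot n^{1/d}\,R\,v_d(R)^{-1/d}\big),\qquad v_d(R)=\int_0^R\sinh^{d-1}t\,dt .$$

The factor after $M^d$ counts the steps. It is of order $n^{1/d}$ for small $R$ and about $\log n/\sqrt d$ at best. For approximation factor $c$, it suffices to have $M>\sqrt{4c^2/(3c^2-1)}$. The bound on $R$ keeps every edge so short that Euclidean volume estimates apply. The authors pose two problems: to relax this bound and to relax uniformity.

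We solve the first problem for all $R$ and the second for a natural class of distributions. For exact search, we keep the constant $\sqrt2$, drop the conditions on $R$ and $d$, allow every starting element, and reduce the number of steps to $O(1+\log n/d)$. We also extend the approximate guarantee to all $R$. These results use a new graph, and we prove that a change of graph is necessary for our exact guarantee.

## 2 Preliminaries

**Graph-based nearest neighbor search** Laarhoven (2018) and Prokhorenkova & Shekhovtsov (2020) studied uniform data on a sphere. The two bounds on $M$ above come from the latter paper, as does the plan of our proof: descend to a small neighborhood of the query, then jump to the answer. That paper also reduces the number of steps on the sphere to $O(\log n)$ by adding long edges in the manner of Kleinberg (2000).

For the sphere with $\sqrt{\log n}\ll d\ll\log n$, Lu (2026) proved that degree $2^{d/2+o(d)}$ is necessary and sufficient for success from every start, and also treated non-uniform densities. On the sphere, beam search (Prokhorenkova & Shekhovtsov, 2020) and restarts (Lu, 2026) achieve smaller exponents. Here we study a single greedy run. Bhamidi et al. (2026) analyze hierarchical graphs on a flat torus.

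**Hyperbolic geometry** Let $\mathbb H^d$ have curvature $-1$ and metric $\rho$, and put $m=d-1$. Relative to an origin $\mathbf o$, a point $\mathbf x$ has a radius $r_x$ and a direction $\mathbf u_x\in\mathbb S^m$. We write $\angle(\mathbf x,\mathbf y)$ for the angle between $\mathbf u_x$ and $\mathbf u_y$. The volume element is $\sinh^m r\,dr\,d\mathbf u$, and the law of cosines reads

$$\sinh^2\frac{\rho(\mathbf x,\mathbf y)}2=\sinh^2\frac{r_x-r_y}2+\sinh r_x\sinh r_y\,\sin^2\frac{\angle(\mathbf x,\mathbf y)}2. \tag{1}$$

The distance to a fixed point is convex along geodesics.

**Nearest neighbor search in hyperbolic space** For arbitrary datasets, approximate search was studied by Krauthgamer & Lee (2006), by Kisfaludi-Bak & van Wordragen (2024), whose query time has a factor $d^{O(d)}$, and by Deng et al. (2026), who use hashing. Wu & Charikar (2020) reduce the problem to Euclidean search. Xiao & Cao (2026) build a practical graph index with separate radial and same-shell edges and measure its cost experimentally. Our graph also treats radius and direction separately. We know of no earlier extension of the theorem of Prokhorenkova et al. (2022) to larger $R$.

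## 3 Setup and notation

Let $\mathcal B=B(\mathbf o,R)$, and fix constants $1/2<\alpha\le1\le\beta$ and $\kappa\ge1$. Let $\mu$ be a rotation-invariant probability measure on $\mathcal B$ whose radius has density $f$ and distribution function $F$. We require $f$ to be positive, continuously differentiable and log-concave on $(0,R]$, with

$$\alpha m\coth r\le(\log f)'(r)\le\beta m\coth r. \tag{2}$$

A distribution $\nu$ is *admissible* if $\mu/\kappa\le\nu\le\kappa\mu$ for such a $\mu$. The uniform distribution has $\alpha=\beta=\kappa=1$. Another example is $f(r)\propto\sinh^m(\gamma r)$ with any constant $\gamma>1/2$. For $d=2$, this is the distribution of hyperbolic random graphs with degree exponent $2\gamma+1>2$ (Krioukov et al., 2010).

Fix $\mathbf q\in\mathcal B$ and $r_0\in(0,\infty]$. The dataset consists of $n$ independent samples from $\nu$, conditioned on at least one lying in $B(\mathbf q,r_0)$. This is the law of $\mathcal D$ given $\mathbf q$ when the query is planted uniformly within distance $r_0$ of an element that is required to be its nearest neighbor. The case $r_0=\infty$ is a query independent of the data. In the $c,r_0$-approximate near neighbor problem ($c,r_0$-ANN), any element of $B(\mathbf q,cr_0)$ is an acceptable answer.

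Put $\operatorname{sn}\theta=\sin\min\{\theta,\pi/2\}$, and number the elements $\mathbf x_1,\dots,\mathbf x_n$ by increasing radius. The directed graph $H(k)$ has an edge $\mathbf x_i\to\mathbf x_j$, $i\ne j$, iff

$$\min\{|i-j|,\,j\}\cdot\operatorname{sn}^m\angle(\mathbf x_i,\mathbf x_j)\le k. \tag{3}$$

This rule uses neither $R$ nor $\nu$. The product of a radial rank $j$ and an angular distance appears in the popularity–similarity model of Papadopoulos et al. (2012), and the harmonic decay in $|i-j|$ is in the spirit of Kleinberg (2000).

Greedy search moves to the out-neighbor closest to $\mathbf q$ as long as this reduces the distance. A distance computation costs $O(d)$, and space refers to the adjacency lists. Logarithms are natural, and w.h.p. means with probability $1-o(1)$ as $n\to\infty$. Implicit constants never depend on $n,d,R,\mathbf q,r_0$.

## 4 Convergence and complexity of graph-based NNS

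### 4.1 Radial profile of a ball

In place of a Euclidean approximation, we study how the mass of a ball around the query is spread over radii. Let $\mathbf q\ne\mathbf o$ and $\theta_x=\angle(\mathbf x,\mathbf q)$. Let $\theta_s(r)$ be the largest $\theta_x$ among points of $B(\mathbf q,s)$ with radius $r$, or $0$ if there are none. For $0<r\le R$, define

$$P_s=\operatorname{sn}^m\theta_s,\qquad \ell_s(r)=\frac1{\coth r+\coth s},\qquad W_s=nf\ell_s,\qquad \Gamma_s=W_sP_s .$$

Informally, $\ell_s(r)$ is the natural step length, $W_s(r)$ counts the elements of radius about $r$, and $\Gamma_s(r)$ counts those among them that lie in $B(\mathbf q,s)$. All four functions are non-decreasing in $s$, and $W_s$ increases in $r$.

**Lemma 1.** *Let $\Lambda=e^\lambda\ge1$. If $1/\Lambda\le\Gamma_s\le\Lambda$ on $[r_1,r_2]$, then $W_s(r_2)\le K\,W_s(r_1)$, where*

$$\log K=\frac{2\alpha}{2\alpha-1}\big(8\lambda+3\sqrt{\lambda m}\big).$$

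Thus, the elements competing to be the nearest neighbor lie at radii of comparable population, however large $R$ is.

### 4.2 Intuition behind the choice of the graph

This subsection is informal. Let the data be uniform and put $a=n^{-1/m}\sinh R$. A ball of radius $s$ inside $\mathcal B$ holds roughly $(\sinh s/a)^m$ elements. The two elements closest to an interior query are seen from it in almost orthogonal directions, so their mutual distance satisfies $\cosh s\approx1+a^2$. A ball around one of them that reaches the other holds about $(2+a^2)^{m/2}$ elements.

The earlier bound on $R$ forces $a\to0$, which gives $2^{m/2}$. For larger $a$, the excess consists of elements at much more populated radii, and by Lemma 1 they are irrelevant to the last step. Rule (3) avoids the excess by spending about $k$ edges on each dyadic range of $|i-j|$ and of $j$. Small rank differences allow large angles and so supply long edges.

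### 4.3 Main results

**Theorem 1.** *For every constant $M>\sqrt2$ there is $C=C(M,\alpha,\beta)$ with the following property. Let $d=d(n)\ge2$, $R=R(n)>0$, $\mathbf q\in\mathcal B$ and $r_0$ be arbitrary, let $\nu$ be admissible, and let $k\ge M^d\log^Cn$. Then, w.h.p., greedy search on $H(k)$ finds the exact nearest neighbor from every starting element in $O(1+\log n/d)$ steps.*

*The time complexity is $O(k\log^2n)$ and the space complexity is $O(kn\log^2n)$.*

The proof is in Appendices A–C. Applying the theorem with a slightly smaller $M$ gives the following.

**Corollary 1.** *If $d\gg\log\log n$ and $M>\sqrt2$, one can take $k=M^d/\log^2n$. For every $R$, the time is then $O(M^d)$ and the space is $O(M^dn)$.*

For approximate search, the smaller constant also extends to all radii (Appendix D).

**Theorem 2.** *Let the data be uniform, $\log\log n\ll d\ll\log n$, and let $R$ and $r_0$ be arbitrary. For constants $c>1$ and $M>\sqrt{4c^2/(3c^2-1)}$ there is a constant $\varepsilon>0$ with the following property. Let $H'$ be the subgraph of $H(M^d/\log^2n)$ induced by the elements of radius at least $R-\varepsilon\tanh R$. If $r_q\ge R-\frac\varepsilon2\tanh R$, then w.h.p. greedy search from a random node of $H'$ enters $B(\mathbf q,cr_0)$ within $O(\log n/d)$ steps. Stopping there solves $c,r_0$-ANN in time $O(M^d)$ and space $O(M^dn)$.*

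Unlike Theorem 1, this statement excludes some queries. They fill at most an $e^{-\varepsilon m/2}$ fraction of $\mathcal B$.

The next two results, proved in Appendix E, show the limits of improvement.

**Theorem 3.** *Let the data be uniform, $\log\log n\ll d\ll\log n$, and let $R$ be arbitrary. Let $\mathbf q$ be uniform on $\partial\mathcal B$ and independent of $\mathcal D$. Consider any graph built from $\mathcal D$ with out-degrees at most $M^d$, where $M>1$ is constant. Then, w.h.p.:*

1. *if $M<\sqrt2$, greedy search fails when started at the second nearest neighbor;*
2. *from a start chosen independently of $\mathbf q$, every path to the nearest neighbor has at least $(1-o(1))\log n/(d\log M)$ edges.*

The first part is a hyperbolic counterpart of the lower bound of Lu (2026).

Call a graph *distance-based* if each node links to exactly the elements within some distance of it, which may depend on the node. Threshold graphs and $k$-NN graphs are examples.

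**Theorem 4.** *Let the data be uniform, $\log\log n\ll d\ll\log n$, $\sinh R=an^{1/m}$, $\mathbf q=\mathbf o$ and $r_0=\infty$. W.h.p., every distance-based graph on which greedy search succeeds from every start has maximum out-degree at least $(2+a^2-o(1))^{d/2}$ if $a>0$ is constant, and at least $\sqrt n$ if $a\ge n^{1/m}$.*

In the last case, $H(k)$ achieves the same guarantee with degree $n^{o(1)}$.

## 5 Conclusion

Greedy search does not need locally Euclidean geometry. In the dense regime, one graph gives degree $2^{d/2+o(d)}$ and $O(\log n/d)$ steps for every radius, and both are optimal for success from every start. It remains open whether Theorem 2 extends to all queries, what happens for $\alpha\le1/2$, and how much beam search gains on $H(k)$. We have not tested the graph empirically.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
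- S. Bhamidi, S. Dhara, L. Schroeder, C. Stegehuis. The geometry of hierarchical navigation: accuracy and query cost for point process input. arXiv:2610.12312, 2026.
- C. Deng, J. Gao, K. Lu, F. Luo, C. Xin. Locality sensitive hashing in hyperbolic space. *SoCG*, 2026.
- S. Kisfaludi-Bak, G. van Wordragen. A quadtree, a Steiner spanner, and approximate nearest neighbours in hyperbolic space. *SoCG*, 2024.
- J. Kleinberg. The small-world phenomenon: an algorithmic perspective. *STOC*, 2000.
- R. Krauthgamer, J. R. Lee. Algorithms on negatively curved spaces. *FOCS*, 2006.
- D. Krioukov, F. Papadopoulos, M. Kitsak, A. Vahdat, M. Boguñá. Hyperbolic geometry of complex networks. *Physical Review E* 82, 2010.
- T. Laarhoven. Graph-based time-space trade-offs for approximate near neighbors. *SoCG*, 2018.
- K. Lu. Sharp limits of graph-based nearest neighbor search on the sphere. arXiv:2611.07603, 2026.
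- F. Papadopoulos, M. Kitsak, M. Á. Serrano, M. Boguñá, D. Krioukov. Popularity versus similarity in growing networks. *Nature* 489, 2012.
- L. Prokhorenkova, D. Baranchuk, N. Bogachev, Y. Demidovich, A. Kolpakov. Graph-based nearest neighbor search in hyperbolic spaces. *ICLR*, 2022.
- L. Prokhorenkova, A. Shekhovtsov. Graph-based nearest neighbor search: from practice to theory. *ICML*, 2020.
- X. Wu, M. Charikar. Nearest neighbor search for hyperbolic embeddings. arXiv:2009.00836, 2020.
- W. Xiao, X. Cao. Pelorus: warped-product graph indexing for hyperbolic vector search. arXiv:2611.22159, 2026.

## A Auxiliary geometrical results

### A.1 Spherical caps

Given a pole $\mathbf v\in\mathbb S^m$, write $\mathbf u=\mathbf v\cos\theta+\mathbf e\sin\theta$ with a unit vector $\mathbf e\perp\mathbf v$. Under the uniform probability measure, $\mathbf e$ is uniform on $\mathbb S^{m-1}$ and independent of $\theta$. For the pole $\mathbf u_q$, we denote the vector $\mathbf e$ of $\mathbf u_x$ by $\mathbf e_x$.

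**Lemma 2.**

*(a) A cap of angular radius $\theta$ has measure between $\operatorname{sn}^m\theta/(\pi m)$ and $\operatorname{sn}^m\theta$.*

*(b) For fixed $\mathbf e'$ and $0\le\zeta<1$, we have $(1-\zeta^2)^{m/2}/(\pi m)\le\mathsf P(\langle\mathbf e,\mathbf e'\rangle\ge\zeta)\le e^{-\zeta^2m/2}$.*

*(c) If $\operatorname{sn}\theta,\operatorname{sn}\theta'\le\tau$ and $\langle\mathbf e,\mathbf e'\rangle\ge\zeta$ with $-1\le\zeta\le1/2$, then $\operatorname{sn}^2\angle(\mathbf u,\mathbf u')\le2(1-\zeta)\tau^2$.*

*Proof.* (a) We may assume $\theta\le\pi/2$. The measure is $\int_0^\theta\sin^{m-1}t\,dt\big/\int_0^\pi\sin^{m-1}t\,dt$. The numerator is at least $\sin^m\theta/m$ and the denominator is at most $\pi$. Substituting $\sin t=\sin\theta\sin t'$ bounds the numerator by $\sin^m\theta\int_0^{\pi/2}\sin^{m-1}t'\,dt'$.

(b) For $m=1$ the probability is $1/2$. Otherwise, the lower bound follows from (a) on $\mathbb S^{m-1}$, and the upper bound is Lemma 2.2 of Ball (1997).

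(c) We may assume $2(1-\zeta)\tau^2<1$, so that $\theta,\theta'\in[0,\arcsin\tau]$. Then $\cos\angle(\mathbf u,\mathbf u')\ge\cos\theta\cos\theta'+\zeta\sin\theta\sin\theta'$. In each variable, the right side is decreasing if $\zeta\le0$ and concave if $\zeta\ge0$. Its minimum is therefore at a corner of the square and equals $\min\{\sqrt{1-\tau^2},\,1-(1-\zeta)\tau^2\}>0$. The claim follows. □

### A.2 Hyperbolic balls

By (2), $f(t)\le f(r)e^{-\alpha m(r-t)\coth r}$ for $t\le r$. Hence

$$F(r)\le\frac{f(r)\tanh r}{\alpha m}. \tag{4}$$

Since $\ell_s(r)=\sinh r\sinh s/\sinh(r+s)$, the functions $\ell_s$ and $W_s$ are log-concave, and

$$\alpha m\le(\log W_s)'\le(\beta+1)m\coth r,\qquad \tfrac14\min\{1,r,s\}\le\ell_s(r)\le\min\{\tanh r,\tanh s\}. \tag{5}$$

By Lemma 2(a), the radial density of $n\mu$ restricted to $B(\mathbf q,s)$ lies between $1/(\pi m)$ and $1$ times $nfP_s=\Gamma_s/\ell_s$. We will also use $\coth(t/2)\le2\coth t$.

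**Lemma 3.**

*(a) $\Gamma_s$ is log-concave.*

*(b) If $r\le r_q$ and $P_s(r)>0$, then $(\log fP_s)'(r)\ge(\alpha-\frac12)m\coth r$. In particular, $\Gamma_s$ attains its maximum in $[r_q,R]$.*

*(c) If $t<s$, then $P_t/P_s$ is non-increasing for $r_q\le r<r_q+s$.*

*Proof.* We have $P_s(r)>0$ iff $|r-r_q|<s$. Also, $P_s=1$ exactly on the initial interval, possibly empty, where $\cosh r\cosh r_q\le\cosh s$. Where $0<\theta_s\le\pi/2$, the law of cosines gives

$$\sin^2\theta_s(r)=\frac{A(r)\,Q(r)}{2\sinh^2r_q\,\cosh^2(r/2)}, \tag{6}$$

$$A(r)=1-\frac{\cosh(s-r_q)-1}{2\sinh^2(r/2)},\qquad Q(r)=\cosh(s+r_q)-\cosh r .$$

Here $A$ and $Q$ are positive and concave, $A$ is non-decreasing, and $1/\cosh$ is log-concave. So $\log P_s$ is concave on this range. It is non-positive there and vanishes on the initial interval, so it is concave throughout. This proves (a).

Put $T=\sin^2(\theta_s/2)$. Let $\chi(T)=(1-2T)/(1-T)$ for $T<1/2$ and $\chi(T)=0$ otherwise. From (1) and $\sin^2\theta_s=4T(1-T)$,

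$$(\log P_s)'(r)=-\frac m2\,\chi(T)\left(\frac{\sinh(r-r_q)}{\cosh s-\cosh(r-r_q)}+\coth r\right).$$

As $0\le\chi\le1$, this is at least $-\frac m2\coth r$ for $r\le r_q$, which gives (b). For $r\ge r_q$, both $\chi(T)$ and the bracket are non-negative and non-increasing in $s$, which gives (c). □

*Proof of Lemma 1.* On the part of $[r_1,r_2]$ where $P_s=1$, the function $\log W_s=\log\Gamma_s$ grows by at most $2\lambda$. Let $[r_1',r_2]$ be the remaining part. By (6), $\Gamma_s$ is there a constant multiple of $VQ^{m/2}$, where $V=W_sA^{m/2}\cosh^{-m}(r/2)$ is log-concave.

Let $\bar r$ be the midpoint of this part and $y=\frac12\log(Q(r_1')/Q(r_2))\ge0$. Log-concavity of $V$ and concavity of $Q$ give

$$\Lambda^2\ge\frac{\Gamma_s(\bar r)}{\sqrt{\Gamma_s(r_1')\Gamma_s(r_2)}}\ge\left(\frac{Q(r_1')+Q(r_2)}{2\sqrt{Q(r_1')Q(r_2)}}\right)^{m/2}=\cosh^{m/2}y .$$

So $t=\log\cosh y\le4\lambda/m$. Since $e^y=e^t(1+\sqrt{1-e^{-2t}})$, we have $y\le t+\sqrt{2t}$. Therefore

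$$\log\frac{V(r_2)}{V(r_1')}\le2\lambda+my\le6\lambda+3\sqrt{\lambda m}.$$

Finally, (5) gives $(\log V)'\ge(\log W_s)'-\frac m2\ge\frac{2\alpha-1}{2\alpha}(\log W_s)'$. Adding the two parts proves the lemma. □

Write $\rho(r,\theta)$ for the distance from $\mathbf q$ to a point with $r_x=r$ and $\theta_x=\theta$. It increases in $\theta$.

**Lemma 4.** *Let $0<\varepsilon\le1/2$, $s=\rho(r,\theta)>0$ and $\ell=\ell_s(r)$. At least one of the following holds.*

- *Radial case: $|r-r_q|\ge\ell/2$, and $\rho(r',\theta)\le s-\varepsilon\ell/24$ for all $r'$ between $r$ and $r_q$ with $\varepsilon\ell/8\le|r'-r|\le\varepsilon\ell/4$.*
- *Angular case: $\rho(r',\arcsin(e^{-\varepsilon}\operatorname{sn}\theta))\le s-\varepsilon\ell/24$ for all $r'$ with $|r'-r|\le\varepsilon\ell/8$.*

*Proof.* Let $\omega$ be the angle at the point between the geodesics to $\mathbf o$ and to $\mathbf q$. Convexity of the distance to $\mathbf o$ gives $r_q\ge r-s\cos\omega$. Thus $\cos\omega\le-1/2$ implies $r_q-r\ge s/2$, and $r-r_q\ge s/2$ implies $\cos\omega\ge1/2$.

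In either situation, let $h(t)$ be the distance to $\mathbf q$ after moving radially by $t$ towards $r_q$. Then $h'(0)\le-1/2$. From $(\cosh h)''=\cosh h$ we get $h''\le\coth h\le2/\ell$ for $t\le\ell/8$. Hence $h(t)\le s-t/2+t^2/\ell\le s-t/3$ for such $t$, and the radial case holds.

Now suppose $\cos\omega>-1/2$ and $r-r_q<s/2$. The identity $\cosh(r+s)-\cosh r_q=(1+\cos\omega)\sinh r\sinh s$ gives $r+s-r_q\ge\ell/2$. Hence $|r-r_q|\le s-\ell/2$.

Define $\theta'\le\theta$ by $\sin(\theta'/2)=e^{-\varepsilon}\sin(\theta/2)$, so that $\operatorname{sn}\theta'\ge e^{-\varepsilon}\operatorname{sn}\theta$. By (1),

$$\cosh s-\cosh\rho(r,\theta')=(1-e^{-2\varepsilon})\big(\cosh s-\cosh(r-r_q)\big)\ge\frac{\varepsilon\ell}2\sinh\Big(s-\frac\ell2\Big)\ge\frac{\varepsilon\ell}4\sinh s,$$

where the last step uses $\ell\le\tanh s$. So $\rho(r,\theta')\le s-\varepsilon\ell/4$, and the triangle inequality gives the angular case. □

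## B Proof of Theorem 1

If $\mathbf q=\mathbf o$, the answer is $\mathbf x_1$, to which every other element links. If $k\ge n$, the graph is complete. In both cases one step suffices. So assume $\mathbf q\ne\mathbf o$ and $k<n$, which implies $d<3\log n$.

**Parameters.** Most of the argument also serves Theorem 2, so we treat two settings together. For a small constant $\varepsilon\le1/2$, let

- $\zeta=0$ and $R_-=0$ in the *exact setting*;
- $\zeta=(1-c^{-2})/2$ and $R_-=R-\varepsilon\tanh R$ in the *approximate setting*, where the hypotheses of Theorem 2 are in force.

The *shell* is the set of points with radius in $[R_-,R]$. Put

$$b=(1-\zeta^2)^{-1/2},\qquad M_0^2=2(1-\zeta)b^2=\frac2{1+\zeta},\qquad L=1+\frac{\log n}m,$$

$$\Lambda=e^\lambda=e^{(\beta+1)\varepsilon m}\log^4n,\qquad\Lambda_*=b^m\Lambda .$$

Thus $M_0^2$ equals $2$ or $4c^2/(3c^2-1)$, respectively. The number $K$ of Lemma 1 satisfies $K\ge\Lambda^{16}$ and

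$$\log K=O\big(\sqrt\varepsilon\,m+\varepsilon^{-1/2}\log\log n\big), \tag{7}$$

with a constant depending only on $\alpha$ and $\beta$. Since $M>M_0$, we can choose $\varepsilon$, and then $C$, so that $k\ge K^3M_0^m$ for large $n$. In the approximate setting, the assumption $d\gg\log\log n$ replaces the choice of $C$.

The function $s\mapsto\max_r\Gamma_s(r)$ is continuous, increasing, and tends to $0$ as $s\to0$. At $s=R+r_q$ it is at least $nf(R)\tanh R/2\ge n/4\ge\Lambda_*$, by (4). So there is $s_*\le R+r_q$ with $\max_r\Gamma_{s_*}(r)=\Lambda_*$. Let $B_*=B(\mathbf q,s_*)$.

**Removing the conditioning.** Let $N=n\nu(B(\mathbf q,r_0))$. The conditioning event has probability at least $\min\{N,1\}/2$. If $N\ge1$, conditioning at most doubles probabilities, and we work with $n$ independent samples from $\nu$.

If $N<1$, we work with $n-1$ such samples and an independent *planted* element, drawn from $\nu$ conditioned on $B(\mathbf q,r_0)$. Sum over which sample is the nearest neighbor. This shows that the conditional probability of a bad event is at most twice the probability, in the planted model, that the event occurs and the planted element is nearest. By Corollary 2 below, $r_0<s_*$ in this case.

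In both models, we call the samples from $\nu$ *free*.

**Edges.** Define

$$w(r,r')=n\min\{|F(r)-F(r')|,\,F(r')\},\qquad\operatorname{cost}(\mathbf x,\mathbf z)=w(r_x,r_z)\operatorname{sn}^m\angle(\mathbf x,\mathbf z).$$

By Lemma 9, w.h.p. every ordered pair of cost at most $k/(4\kappa)$ is an edge. The cost bounds in Lemmas 7 and 8 are $o(k)$, so those pairs are edges.

**Reaching $B_*$.** Lemma 6 defines $r_{\min}$, $s_{\min}$ and *regular* elements, and shows that w.h.p. all free elements are regular. Let $\mathbf x$ be a regular free element of the shell at distance $s>s_*$ from $\mathbf q$. Lemma 7 gives a set $Z$ that depends only on $\mathbf x$. Given $\mathbf x$, the probability that $Z$ contains no free element is $e^{-\Omega(\log^2n)}$.

By a union bound, w.h.p. each such $\mathbf x$ has a regular out-neighbor $\mathbf z\in Z$. The radius $r$ of Lemma 7 is then at least $\max\{|s-r_q|,r_{\min}/2\}$. By (5),

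$$s_{\min}\le\rho(\mathbf z,\mathbf q)\le s-\frac{\varepsilon\phi(s)}{192},\qquad\text{where }\ \phi(s)=\min\big\{1,\,s,\,\max\{|s-r_q|,r_{\min}\}\big\}.$$

The greedy step does at least as well as $\mathbf z$. Hence the intervals $(s-\varepsilon\phi(s)/192,\,s]$ of successive steps are disjoint. As $\phi$ is 1-Lipschitz, each contributes at least $\varepsilon/384$ to $\int_{s_{\min}}^{R+r_q}dt/\phi(t)$, which is $O(L)$ by Lemma 6. So greedy search within the shell enters $B_*$ in $O(L)$ steps from every start.

**The last step and the complexity.** In the exact setting, the shell is all of $\mathcal B$, and the nearest neighbor lies in $B_*$. Every other element of $B_*$ is free and, by Lemma 8, links to it. So one more step suffices.

By Lemma 9, all out-degrees are $O(k\log n)$. The time is $O(L\cdot k\log n\cdot d)=O(k\log^2n)$, and each edge takes $O(\log n)$ bits. If $k\ge n$, the time is $O(nd)$, which is also $O(k\log^2n)$ because $k\ge\max\{n,M^d\}$. □

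## C Results used throughout the proof

### C.1 Analysis of convergence

**Lemma 5.** *If $|r-r'|\le2s$, then $w(r,r')=O(W_s(r'))$.*

*Proof.* It suffices to show $w=O(nf(r')\min\{\tanh r',s\})$. By (4), $w\le2nf(r')\tanh r'/m$, which is enough when $s\ge\tanh r'/m$. Otherwise, (2) gives $f\le e^{2\beta}f(r')$ between $r$ and $r'$, so $w\le2e^{2\beta}nf(r')s$. □

Define $r_{\min}$, $s_{\min}$ and $\psi$ by

$$\sinh r_{\min}=n^{-4/m}\sinh R,\qquad\sinh\frac{s_{\min}}2=\frac{n^{-6/m}}2\sinh\frac{R+r_q}2,$$

$$\psi(r)=\min\big\{1,\,r,\,\max\{|r-r_q|,s_{\min}\}\big\}.$$

**Lemma 6.**

*(a) $\mu(B(\mathbf q,s_{\min}))\le2n^{-2}$ and $R/s_{\min}\le e^{O(L)}$.*

*(b) Both $\int_{s_{\min}}^{R+r_q}dt/\phi(t)$ and $\int_{r_{\min}}^Rdr/\psi(r)$ are $O(L)$.*

*(c) W.h.p., every free element $\mathbf x$ is regular, meaning that $r_x\ge r_{\min}$, $s=\rho(\mathbf x,\mathbf q)\ge s_{\min}$ and $\Gamma_s(r_x)\ge1/\Lambda$.*

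*Proof.* By (4), $F/\sinh^{\alpha m}$ is non-decreasing, so $F(r_{\min})\le n^{-2}$. By Lemma 2(a), $\mu(\operatorname{sn}\theta_x<n^{-2/m})\le n^{-2}$. Outside these two sets, $\rho(\mathbf x,\mathbf q)\ge s_{\min}$. Indeed, (1) implies $\sinh\frac\rho2\ge\sinh\frac{r+r_q}2\sin\frac\theta2$, and $\sinh\frac{r+r_q}2/\sinh r$ decreases in $r$.

Since $(\log\sinh t)'\ge\max\{1,1/t\}$, the quantities

$$R-r_{\min},\qquad\log\frac R{r_{\min}},\qquad R+r_q-s_{\min},\qquad\log\frac{R+r_q}{s_{\min}}$$

are all $O(L)$. This completes (a). For (b), bound the reciprocal of each minimum by the sum of three reciprocals and integrate, noting that $|t-r_q|\le R$ and $|r-r_q|\le R$.

Finally, suppose $r_x\ge r_{\min}$ and $s\ge s_{\min}$. As $s\ge|r_x-r_q|$, (5) gives $\Gamma_s(r_x)\ge\frac14nf(r_x)\psi(r_x)\operatorname{sn}^m\theta_x$. By Lemma 2(a), the expected number of such free elements with $\Gamma_s(r_x)<1/\Lambda$ is at most $\frac{4\kappa}\Lambda\int_{r_{\min}}^Rdr/\psi(r)=o(1)$. □

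**Lemma 7.** *Let $\mathbf x$ be a point of the shell with $s=\rho(\mathbf x,\mathbf q)\ge s_*$ and $\Gamma_s(r_x)\ge1/\Lambda$. There are a radius $r\ge|s-r_q|$ and a subset $Z$ of the shell with $n\mu(Z)=\Omega(\log^2n)$ such that all $\mathbf z\in Z$ satisfy*

$$r_z\le2r,\qquad\rho(\mathbf z,\mathbf q)\le s-\varepsilon\ell_s(r)/24,\qquad\operatorname{cost}(\mathbf x,\mathbf z)=O(K\Lambda^2M_0^m).$$

*Proof.* By Lemma 3, $\{\Gamma_s\ge\Lambda_*\}$ is a closed interval that meets $[r_q,R]$. Let $r$ be its point closest to $r_x$. Then $r\in[R_-,R]$ and $|r-r_q|<s$. Also $r\ge s-r_q$, because $r_x\ge s-r_q$ and $\Gamma_s=W_s$ increases on $(0,s-r_q]$. Hence $\theta=\theta_s(r)$ satisfies $\rho(r,\theta)=s$.

Put $\ell=\ell_s(r)$ and define $\tau$ by $W_s(r)\tau^m=\Lambda_*$. Then $\tau\le\operatorname{sn}\theta$.

Apply Lemma 4 to $(r,\theta)$, and choose an interval $J\subset[R_-,R]$ of length $\varepsilon\ell/8$ consisting of radii $r'$ allowed there. In the radial case, $J$ lies between $r$ and $r_q$. In the angular case, we take $J$ with an endpoint at $r$, which is possible as $R-R_-\ge\varepsilon\ell$.

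By (2) and (5), the values of $f$ and $W_s$ on $J$ are within a factor $e^{\beta\varepsilon m}\le\Lambda$ of their values at $r$. Since $|r'-r_x|\le2s$ for $r'\in J$, Lemma 5 gives

$$w(r_x,r')=O(\Lambda\Lambda_*\tau^{-m}). \tag{8}$$

Given a cap, take its center as the pole. Its *sector* is the part where $\mathbf e$ has inner product at least $\zeta$ with the corresponding vector of $\mathbf u_x$. By Lemma 2, the sector of a cap of radius $\arcsin t$ has measure at least $t^mb^{-m}/(\pi m)^2$. We construct $Z$ as a product of a set of radii and a sector.

*Case 1: $r\ne r_x$.* Here $\Gamma_s(r_x)<\Gamma_s(r)=\Lambda_*$, so $\tau=\operatorname{sn}\theta$. We claim that $W_s(r)\le KW_s(r_x)$. In the exact setting, log-concavity gives $1/\Lambda\le\Gamma_s\le\Lambda$ between $r_x$ and $r$, and Lemma 1 applies. In the approximate setting, (5) gives

$$W_s(R)\le\Lambda^2W_s(R_-), \tag{9}$$

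which is stronger. Consequently, $\operatorname{sn}^m\theta_x=\Gamma_s(r_x)/W_s(r_x)\le K\tau^m$.

Let $Z$ be $J$ times the sector of the cap of radius $\arcsin(e^{-\varepsilon}\tau)$ around $\mathbf u_q$. Lemma 2(c) gives $\operatorname{sn}^m\angle(\mathbf x,\mathbf z)\le(2-2\zeta)^{m/2}K\tau^m$. With (8), this bounds the cost.

*Case 2: $r=r_x$, radial case.* Now $\theta=\theta_x$. Inside the cap of radius $\theta$ around $\mathbf u_q$, take a cap of radius $\arcsin(e^{-\varepsilon}\tau)$ with $\mathbf u_x$ on its boundary. Let $Z$ be $J$ times its sector. Then $\operatorname{sn}^m\angle(\mathbf x,\mathbf z)\le(2-2\zeta)^{m/2}\tau^m$, and (8) again bounds the cost.

*Case 3: $r=r_x$, angular case.* Shrink $J$ towards $r$ by the factor $\tau^m/\operatorname{sn}^m\theta$ to obtain $J'$. Let $Z$ be $J'$ times the sector of the cap of radius $\arcsin(e^{-\varepsilon}\operatorname{sn}\theta)$ around $\mathbf u_q$. Then

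$$w(r_x,r_z)\le\Lambda nf(r)|J'|\le\frac{\Lambda\Lambda_*}{\operatorname{sn}^m\theta},\qquad\operatorname{sn}^m\angle(\mathbf x,\mathbf z)\le(2-2\zeta)^{m/2}\operatorname{sn}^m\theta,$$

so the cost is at most $\Lambda^2M_0^m$.

In all three cases, Lemma 4 gives the bound on $\rho(\mathbf z,\mathbf q)$. Since $m=O(\log n)$,

$$n\mu(Z)\ge nf(r)e^{-\beta\varepsilon m}\cdot\frac{\varepsilon\ell}8\cdot\frac{e^{-\varepsilon m}\tau^mb^{-m}}{(\pi m)^2}=\frac{\varepsilon\log^4n}{8\pi^2m^2}=\Omega(\log^2n).\qquad\square$$

**Corollary 2.** *We have $n\mu(B_*)=\Omega(\log^2n)$ and $s_*>s_{\min}$. If $d\to\infty$, then $W_{s_*}(R)\ge n^{1-o(1)}$.*

*Proof.* A maximum point $r^*$ of $\Gamma_{s_*}$ satisfies $|r^*-r_q|<s_*$. It also satisfies $r^*\ge s_*-r_q$, since $\Gamma_{s_*}$ increases on $(0,s_*-r_q]$. So some point of radius $r^*$ is at distance exactly $s_*$ from $\mathbf q$. Lemma 7 applied to this point gives the first claim, and Lemma 6(a) then gives the second.

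For the third, $\coth s_*\le\max\{1,R/s_{\min}\}\coth R\le e^{O(L)}\coth R$. By (4), $W_{s_*}(R)\ge ne^{-O(L)}$. □

**Lemma 8.** *In the exact setting, let $I=[r_1,r_2]=\{\Gamma_{s_*}\ge1/\Lambda\}$ and $\eta=\min\{1,\sqrt{8\lambda/m}\}$. W.h.p., for every free element $\mathbf x\in B_*$ and every other element $\mathbf z\in B_*$,*

$$r_x\in I,\qquad|\langle\mathbf e_x,\mathbf e_z\rangle|\le\eta,\qquad\operatorname{cost}(\mathbf x,\mathbf z)=O(K^2\Lambda\,2^{m/2}).$$

*Proof.* We omit the subscript $s_*$. Regular elements of $B_*$ have radii in $I$, because $\Gamma_s$ is non-decreasing in $s$.

We first show that the planted element, if present, has radius at most $r_2$ w.h.p. Suppose $r_2<R$, and let $r^*\ge r_q$ be a maximum point of $\Gamma$. Then $\Gamma(r_2)=\Lambda^{-2}\Gamma(r^*)$, and log-concavity gives

$$\Gamma(r_2+t)\le\Lambda^{-2}\,\Gamma(r^*+t)\qquad\text{for }0\le t\le R-r_2 .$$

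By Lemma 3(c), $fP_{r_0}/\Gamma=P_{r_0}/(n\ell P)$ is non-increasing beyond $r_q$, so $fP_{r_0}$ satisfies the same inequality. Integrating over $t$ shows that the planted radius exceeds $r_2$ with probability at most $\kappa^2\pi m\Lambda^{-2}=o(1)$.

Wherever $\Gamma>0$, we have $\ell\ge\psi/4$. By Lemma 6(b), the expected number of free elements of $B_*$ with radius at least $r_{\min}$ is therefore $O(\Lambda L)$. By Lemma 2(b), the expected number of pairs among these elements and the planted one with $|\langle\mathbf e_x,\mathbf e_z\rangle|>\eta$ is $O(\Lambda^2L^2\cdot\Lambda^{-4})=o(1)$.

Now take $\mathbf x,\mathbf z$ as in the statement. Since $r_x\in I$ and $r_z\le r_2$, Lemma 1 and the monotonicity of $W$ give $W(r_z)\le KW(r_x)$. As $\Gamma\le\Lambda$, both $\operatorname{sn}^m\theta_x$ and $\operatorname{sn}^m\theta_z$ are at most $K\Lambda/W(r_z)$. By Lemmas 2(c) and 5, the cost is $O(K\Lambda(2+2\eta)^{m/2})$. It remains to note that $(1+\eta)^{m/2}\le e^{\sqrt{2\lambda m}}\le K$. □

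### C.2 Time and space complexity

**Lemma 9.** *If $k\ge\log^2n$, then w.h.p. all out-degrees of $H(k)$ are $O(k\log n)$, and $\mathbf x\to\mathbf z$ is an edge whenever $\operatorname{cost}(\mathbf x,\mathbf z)\le k/(4\kappa)$.*

*Proof.* A sum $X$ of independent indicators has $\mathbb E\,2^X\le e^{\mathbb EX}$. Hence $X\le2\mathbb EX+5\log n$ except with probability at most $n^{-3}$.

Condition on all radii, on the direction of $\mathbf x_i$, and on the planted element. The other directions are independent, with densities at most $\kappa^2$ relative to the uniform measure. By Lemma 2(a), the expected out-degree of $\mathbf x_i$ is at most

$$1+\kappa^2k\sum_{j\ne i}\Big(\frac1{|i-j|}+\frac1j\Big)=O(k\log n).$$

Next, condition on two elements $\mathbf x,\mathbf z$, and let $i,j$ be their ranks. The minimum defining $w(r_x,r_z)$ corresponds to an interval of radii containing on average at most $\kappa w(r_x,r_z)$ other free elements. So $\min\{|i-j|,j\}\le2\kappa w(r_x,r_z)+5\log n+3$ except with probability $n^{-3}$. Together with the cost bound, this implies (3). Union bounds finish the proof. □

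## D Approximate search

Here we prove Theorem 2, in the approximate setting. By Appendix B, w.h.p. the search enters $B_*$ in $O(L)$ steps and the conclusions of Lemma 9 hold. If $s_*\le cr_0$, we are done. So assume $cr_0<s_*$. We now work under the conditional law of Section 3 and denote the nearest neighbor by $\mathbf z$.

Given the other elements, $\mathbf z$ is uniform in $B(\mathbf q,t)\cap\mathcal B$ for some $t\le r_0$. Let $\delta=\frac\varepsilon2\tanh R$, so that $R_-+\delta\le r_q$. Lemma 3(b) gives $(fP_t)(r)\le e^{-\varepsilon m/4}(fP_t)(r+\delta)$ for $r\le R_-$. Thus $\mathbf z$ lies in the shell except with probability at most $\pi me^{-\varepsilon m/4}=o(1)$.

Define $\tau$ by $\tau^m=\Lambda_*/W_{s_*}(R_-)$. By (9) and Corollary 2, $\tau\to0$. Throughout the shell, $\operatorname{sn}\theta_{s_*}\le\tau$. Since $\sinh(s_*/2)\ge c\sinh(r_0/2)$, (1) gives $\sin(\theta_{r_0}/2)\le\sin(\theta_{s_*}/2)/c$. Hence $\operatorname{sn}\theta_z\le(1+o(1))\tau/c$.

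We may assume that the search does not start at $\mathbf z$. Consider the run from the same start in $H'$ with the node $\mathbf z$ deleted. The true run agrees with it until $\mathbf z$ appears as an out-neighbor, at which point the true run succeeds. So it suffices to show that the first element $\mathbf x\in B_*$ of the modified run, when it exists, links to $\mathbf z$ w.h.p.

The modified run does not depend on $\mathbf e_z$, which is uniform given everything else. So $\langle\mathbf e_x,\mathbf e_z\rangle=o(1)$ w.h.p., and

$$\operatorname{sn}^2\angle(\mathbf x,\mathbf z)\le\|\mathbf u_x-\mathbf u_z\|^2\le(1+c^{-2}+o(1))\tau^2=(2-2\zeta+o(1))\tau^2 .$$

By Lemma 5 and (9), $\operatorname{cost}(\mathbf x,\mathbf z)\le\Lambda^3M_0^me^{o(m)}=o(k)$, so the edge is present. Time and space are bounded as in Appendix B. □

## E Lower bounds

*Proof of Theorem 3.* Use the exact setting with $r_q=R$, $r_0=\infty$ and a small constant $\varepsilon$. Constants in $O(\sqrt\varepsilon)$ below are absolute. By (7), $K\Lambda^2=e^{O(\sqrt\varepsilon)m}$ and $\eta=O(\sqrt\varepsilon)$ for large $n$.

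Neither $s_*$ nor the interval $I$ of Lemma 8 depends on $\mathbf u_q$, and $I=[r_1,R]$ by Lemma 3(b). Put $W=W_{s_*}(R)$ and $\tau^m=K\Lambda/W$. By Corollary 2, $\tau^m\le n^{-1+o(1)}$ and $\tau\to0$. By Lemma 5, the expected number of elements with radius in $I$ is $w(r_1,R)=O(W)$.

W.h.p., the nearest neighbor $\mathbf z$ and the second nearest neighbor $\mathbf x$ are regular, lie in $B_*$, and satisfy Lemma 8. For each of them, regularity and Lemma 1 give $1/(\Lambda W)\le\operatorname{sn}^m\theta\le\tau^m$. Since $|\langle\mathbf e_x,\mathbf e_z\rangle|\le\eta$, the number $h=\|\mathbf u_x-\mathbf u_z\|/2$ satisfies

$$h^2\ge\big(\tfrac12-O(\sqrt\varepsilon)\big)\tau^2. \tag{10}$$

Now fix the dataset and any edge $\mathbf x\to\mathbf z$ satisfying (10). If both directions are within angle $\arcsin\tau$ of $\mathbf u_q$, then the angle $\gamma$ between $\mathbf u_q$ and $\mathbf u_x+\mathbf u_z$ satisfies $\cos\gamma\ge\sqrt{(1-\tau^2)/(1-h^2)}$. Thus $\operatorname{sn}^2\gamma\le(\frac12+O(\sqrt\varepsilon))\tau^2$.

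Apply Lemma 2(a) and sum over the edges that start at radii in $I$. The probability that the second nearest neighbor links to the first is at most

$$o(1)+O(W)\,M^d\tau^m\big(\tfrac12+O(\sqrt\varepsilon)\big)^{m/2}=o(1)+\big(M/\sqrt2+O(\sqrt\varepsilon)\big)^m .$$

For $M<\sqrt2$ and small $\varepsilon$, this is $o(1)$. Without that edge the search cannot move, which proves the first part.

For the second part, $O(M^{dT})$ elements lie within $T$ edges of the start. Each has its direction within angle $\arcsin\tau$ of $\mathbf u_q$ with probability at most $n^{-1+o(1)}$. So for every constant $\delta>0$, w.h.p. none of them is the nearest neighbor when $M^{dT}\le n^{1-\delta}$. □

*Proof of Theorem 4.* Success from $\mathbf x_2$ requires the edge $\mathbf x_2\to\mathbf x_1$. So $\mathbf x_2$ links to all other elements of $B(\mathbf x_2,s)$, where $s=\rho(\mathbf x_1,\mathbf x_2)$.

The integral $\int_0^r\sinh^mt\,dt$ lies between $\frac1{m+1}$ and $\frac1m$ times $\sinh^mr\tanh r$. Hence $nF(r)=\Theta((\sinh r/a)^m)$ for $r$ bounded away from $0$. It follows that w.h.p. $\sinh r_{x_1}$ and $\sinh r_{x_2}$ are $(1+o(1))a$. The two directions are independent and uniform, so w.h.p. $\cosh s=(1+o(1))(1+a^2)$.

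Given $\mathbf x_1$ and $\mathbf x_2$, the other elements are independent and uniform on $\mathcal B\setminus B(\mathbf o,r_{x_2})$, and $nF(r_{x_2})=e^{o(m)}$.

If $a$ is constant, then $R\to\infty$ and $B(\mathbf x_2,s)\subset\mathcal B$. The expected number of elements in this ball is $(1+o(1))nF(s)=(2+a^2+o(1))^{m/2}$.

If $a\ge n^{1/m}$, consider the radii $r\ge R-1/m$. By (4), they carry a constant fraction of the mass. For them, $\sinh r=(1+o(1))an^{1/m}$ and $\sinh^2\frac{r-r_{x_2}}2=O(n^{1/m})=o(a^2)$. By (1), a point $\mathbf y$ of such a radius lies in $B(\mathbf x_2,s)$ whenever $\operatorname{sn}^2\angle(\mathbf y,\mathbf x_2)\le(2-o(1))n^{-1/m}$. By Lemma 2(a), the expected number of these elements is at least $\sqrt n\,(2-o(1))^{m/2}$.

In both cases the count is binomial with mean tending to infinity, so w.h.p. it is at least half its mean. □
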